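\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\N}{\mathbb N}

\title{Existence of Properly Efficient Solutions in Linear Fractional Vector Optimization Is Decidable with One Integer Variable and Undecidable with Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vector optimization problem is called pathological if it has no properly efficient solution in the sense of Geoffrion. We study this property for linear fractional problems with rational data, in which the denominators are positive on a possibly unbounded polyhedron and $r$ of the variables must be integers. The property is decidable for $r\le 1$ and undecidable for every $r\ge 2$. It remains undecidable when one of the two integer variables is binary, the criteria and the constraint matrix are fixed, and the efficient solution set is a known nonempty polyhedron. For every $r\ge2$, we show that the rational linear images of the properly efficient solution sets are exactly those of the feasible sets of rational mixed-integer polynomial programs with arbitrarily many integer variables. One half of this description rests on the fact that proper efficiency, unlike efficiency, can always be certified by a bounded number of split disjunctions.
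\end{abstract}

\section{Introduction}\label{S1}

Geoffrion~\cite{Geo} called an efficient solution \emph{proper} if every gain in one criterion is paid for by a comparable loss in another. Isermann~\cite{Ise} proved that this always holds in linear vector optimization. Choo~\cite{Choo} obtained the same conclusion for \emph{linear fractional vector optimization problems} (LFVOPs), the class introduced in~\cite{CA82,CA83}, provided that the constraint polyhedron is bounded.

\smallskip
On unbounded polyhedra Choo's theorem fails. Sufficient conditions for proper efficiency in this setting were found in~\cite{HWYY,HYY20,HYY21}. Huong and Yen~\cite{HY} then drew attention to \emph{pathological} problems, in which every efficient solution is improper. They gave sufficient conditions for pathology and necessary conditions for the presence of an improper solution. They asked how the distance between these conditions can be reduced, and whether proper and improper solutions can occur together. For general nonconvex problems, conditions ensuring that a properly efficient solution exists are given in~\cite{JLP,KMPT}.

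\smallskip
LFVOPs with integer variables have their own algorithmic literature, in which the constraint set is usually assumed to be bounded (see~\cite{CMC} and the references therein). Two classical facts indicate what to expect without this assumption. Mixed-integer linear programs with a fixed number of integer variables are solvable in polynomial time~\cite{Len}. Integer programs with quadratic constraints admit no algorithm~\cite{Jer}, because Hilbert's tenth problem is unsolvable~\cite{Mat}. Reductions of the latter kind spend an integer variable on each unknown of a Diophantine equation, so Matiyasevich's nine unknowns theorem~\cite{Jon} leads to nine integer variables.

\smallskip
We ask for which numbers $r$ of integer variables pathology has \emph{any} exact test that an algorithm can carry out. The data are rational, the denominators are positive on the constraint polyhedron, and the numbers of criteria and of continuous variables are unrestricted. The answer is that such a test exists if and only if $r\le1$. The threshold is so low because one binary variable and one unbounded integer variable let Geoffrion's condition test the integrality of arbitrarily many continuous variables. This observation also leads to an exact description, up to rational linear maps, of the properly efficient solution sets for $r\ge 2$. To our knowledge, neither the threshold nor the description has appeared in the literature.

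\smallskip
Section~\ref{S2} collects the definitions and the known results that we need. The decidable case is treated in Section~\ref{S3}. The main construction and the undecidability results are in Section~\ref{S4}. Section~\ref{S5} shows that proper efficiency has certificates of bounded size and describes the properly efficient solution sets. Section~\ref{S6} lists two problems that we leave open.

\section{Preliminaries}\label{S2}

We write $\N$ for the set of positive integers, $e_l$ for the $l$-th unit vector, and $\xi_+=\max\{\xi,0\}$. A polyhedron, a subspace or a linear map is \emph{rational} if it can be described with rational coefficients.

Let $K=\{x\in\R^n: Cx\le d\}$ be a rational polyhedron, with recession cone $0^+K=\{v: Cv\le0\}$. For $0\le r\le n$, put
$$\Lambda=\Z^r\times\R^{n-r},\qquad X=K\cap\Lambda .$$
For $i\in I:=\{1,\dots,m\}$, let
$$f_i(x)=\frac{a_i^Tx+\alpha_i}{q_i(x)},\qquad q_i(x)=b_i^Tx+\beta_i,$$
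where all the coefficients are rational. Our standing assumptions are that $X\ne\emptyset$ and that each $q_i$ is positive on $K$. With $f=(f_1,\dots,f_m)$, we consider the problem
$$\mathrm{(VP)}\qquad\qquad \text{Minimize } f(x)\ \text{ subject to } x\in X.$$
The setting of~\cite{HY} is the case $r=0$. An affine function bounded below on a polyhedron attains its infimum there. After rescaling numerators and denominators, we may therefore suppose that
\begin{equation}\label{q1}
q_i(x)\ge1\qquad(x\in K,\ i\in I).
\end{equation}
In particular, $b_i^Tv\ge0$ for all $v\in0^+K$.

For $\bar x,x\in K$, the largest gain and the largest loss in passing from $\bar x$ to $x$ are
$$G(\bar x,x)=\max_{i\in I}\big(f_i(\bar x)-f_i(x)\big)_+,\qquad L(\bar x,x)=\max_{j\in I}\big(f_j(x)-f_j(\bar x)\big)_+ .$$

\begin{definition}\label{D1}
Let $\bar x\in D\subset K$. The point $\bar x$ is \emph{efficient on $D$} if $G(\bar x,x)=0$ for every $x\in D$ with $L(\bar x,x)=0$. It is \emph{properly efficient on $D$} if there is $M>0$ such that
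\begin{equation}\label{GL}
G(\bar x,x)\le M\,L(\bar x,x)\qquad(x\in D).
\end{equation}
\end{definition}

Condition~\eqref{GL} implies efficiency. It is equivalent to the definition in~\cite{Geo}, since a gain can always be compared with the largest loss. The sets of efficient and of properly efficient points on $X$ are denoted by $E$ and $E^{Ge}$. Following~\cite{HY}, we call (VP) \emph{pathological} if $E^{Ge}=\emptyset$. In all our undecidability results, $E$ is nonempty.

A set is \emph{$\Q$-semialgebraic} if it is a finite Boolean combination of sets defined by polynomial inequalities with rational coefficients. By the Tarski--Seidenberg theorem (see~\cite{BPR}), a first-order formula over the ordered field $\R$ with rational coefficients defines such a set, and a quantifier-free description of the set can be computed. We need four more known results.

\begin{lemma}[Matiyasevich; see~\cite{Jon}]\label{Lnine}
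For every recursively enumerable set $H\subset\N$ there is a polynomial $\Phi\in\Z[\theta_1,\dots,\theta_{10}]$ such that a number $N\in\N$ belongs to $H$ if and only if $\Phi(\theta_1,\dots,\theta_9,N)=0$ has a solution in nonnegative integers.
\end{lemma}

\begin{lemma}[Hoffman~\cite{Hof}]\label{Lhof}
For every real matrix $A$ there is $c>0$ such that the distance from any vector $\xi$ to the cone $\{v:Av\le0\}$ is at most $c\max_l\,((A\xi)_l)_+$.
\end{lemma}

\begin{lemma}[Kronecker]\label{Lkro}
Let $v\in\R^n$, and let $V$ be the smallest rational subspace containing $v$. For every $u\in V$ there are numbers $\tau_\nu\to+\infty$ and vectors $\eta^\nu\in V$ such that $\eta^\nu\to0$ and $u+\tau_\nu v+\eta^\nu\in\Z^n$.
\end{lemma}

This is~\cite[Theorem~444]{HW}, written in a basis of the lattice $V\cap\Z^n$. In such a basis the coordinates of $v$ are linearly independent over $\Q$.

A \emph{split} in $\R^\kappa$ is a set $\{x:\pi_0<\pi^Tx<\pi_0+1\}$ with $\pi\in\Z^\kappa$ and $\pi_0\in\Z$. We allow $\pi=0$, which gives the empty set. Put $B_0=0$ and $B_\kappa=(2\kappa^3+2)(B_{\kappa-1}+1)$. Apart from the value of the constant, the next lemma is due to Dash et al.~\cite{DDGNS}. We recall the argument.

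\begin{lemma}\label{Lsplit}
A bounded convex set $U\subset\R^\kappa$ with $U\cap\Z^\kappa=\emptyset$ can be covered by $B_\kappa$ splits.
\end{lemma}

\begin{proof}
We may assume that $U\ne\emptyset$, so $\kappa\ge1$. Contract the closure of $U$ by the factor $1/2$ about a relative interior point. The result is a compact subset of $U$, so it lies in a convex body without integer points. By the flatness theorem~\cite[Section~VII.8]{Bar}, some nonzero integer linear form varies by at most $\kappa^3$ on this body, and hence by at most $2\kappa^3$ on $U$. After a unimodular change of coordinates, we thus have $\pi_0\le x_1\le\pi_0+2\kappa^3+1$ on $U$ for some $\pi_0\in\Z$. The points of $U$ with $x_1\notin\Z$ are covered by $2\kappa^3+1$ splits. By induction, each of the $2\kappa^3+2$ sections on which $x_1$ is an integer is covered by $B_{\kappa-1}$ splits in the remaining coordinates.
\end{proof}

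A split in $\R^n$ is called \emph{admissible} for (VP) if $\pi\in\Z^r\times\{0\}$. Such a split does not meet $X$.

\section{Problems with at Most One Integer Variable}\label{S3}

For $r=1$, the statement $E^{Ge}\neq\emptyset$ has a universal integer quantifier inside existential real quantifiers, so the Tarski--Seidenberg theorem does not apply to it directly. The behavior of linear fractional functions on segments allows us to remove that quantifier.

\begin{theorem}\label{T1}
Suppose that $r\le1$. From the data of {\rm (VP)} one can compute $\Q$-semialgebraic sets $A$ and $A^{Ge}$ with $E=A\cap\Lambda$ and $E^{Ge}=A^{Ge}\cap\Lambda$. Each of the properties $E=\emptyset$, $E^{Ge}=\emptyset$ and $E=E^{Ge}$ is decidable.
\end{theorem}

\begin{proof}
For $r=0$, apply the Tarski--Seidenberg theorem to Definition~\ref{D1}. Let $r=1$ and $\bar x\in X$. The set
$$D(\bar x)=\{x\in K:\ x_1=\bar x_1\ \text{ or }\ |x_1-\bar x_1|\ge1\}$$
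contains $X$. Given $x\in D(\bar x)$, put $\rho=|x_1-\bar x_1|$. Let $\lambda=1$ if $\rho=0$, and $\lambda=\lfloor\rho\rfloor/\rho$ otherwise. Then $1/2\le\lambda\le1$ and $x':=\bar x+\lambda(x-\bar x)\in X$. A direct computation (compare~\cite[Lemma~2]{HY}) gives
$$f_j(x')-f_j(\bar x)=\omega_j\big(f_j(x)-f_j(\bar x)\big),\qquad \omega_j=\frac{\lambda q_j(x)}{\lambda q_j(x)+(1-\lambda)q_j(\bar x)} .$$
By~\eqref{q1}, we have $1/c\le\omega_j\le1$ with $c=1+\max_jq_j(\bar x)$. Hence
$$G(\bar x,x)\le c\,G(\bar x,x'),\qquad L(\bar x,x')\le L(\bar x,x).$$
It follows that $\bar x$ is efficient, or properly efficient, on $X$ if and only if it has the same property on $D(\bar x)$. The latter properties are first-order conditions on $\bar x\in K$ over $\R$. They define the sets $A$ and $A^{Ge}$.

It remains to decide whether $A$, $A^{Ge}$ and $A\setminus A^{Ge}$ meet $\Lambda$. The projection of each set on the first axis is a finite union of points and intervals, whose finite endpoints are computable algebraic numbers. One can check whether such a union contains an integer.
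\end{proof}

\begin{remark}\label{Rbounded}
If all the integer variables are bounded on $K$, then $X$ is a computable finite union of rational polyhedra. The three properties are then decidable for every $r$. So undecidability requires at least two integer variables, at least one of which is unbounded.
\end{remark}

\section{Problems with Two Integer Variables}\label{S4}

The smallest case left by Remark~\ref{Rbounded} already contains all of mixed-integer polynomial feasibility.

\begin{theorem}\label{T2}
Let $\Theta\subset\R^k_+$ be a nonempty rational polyhedron, $g\in\Q[\theta_1,\dots,\theta_k]$, and $Z\subset\{1,\dots,k\}$. Put
$$T=\{\theta\in\Theta:\ g(\theta)\le0,\ \ \theta_l\in\Z\ \text{ for all } l\in Z\}.$$
One can construct a problem {\rm (VP)} with exactly two integer variables, one of them binary, such that, after reordering the variables,
$$E=\Theta\times\{0\}\times\R_+^{|Z|+2},\qquad E^{Ge}=T\times\{0\}\times\R_+^{|Z|+2}.$$
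The polyhedron $\Theta$ enters the problem only through the constraint $\theta\in\Theta$.
\end{theorem}

The idea is that $\theta_l$ is an integer exactly when the open interval $(\theta_l,\theta_l+1)$ contains no integer. One criterion will reward the integer variable $z$ for entering this interval. The same $z$ can serve for every $l$, because the losses that it causes in the criteria attached to the other indices vanish as their denominators grow. The use of a growing denominator to make a loss small but nonzero is taken from~\cite[Example~2.6]{HYY20}; see also~\cite[Example~1]{HY}.

\begin{proof}
Let $\mathcal M$ be the set of multi-indices $\mu$ with $|\mu|\le\max\{1,\deg g\}$, and write $g(\theta)=\sum_{\mu\in\mathcal M}g_\mu\theta^\mu$. For each $\mu\ne0$, choose an index $\ell(\mu)$ with $\mu_{\ell(\mu)}\ge1$ and put $\mu'=\mu-e_{\ell(\mu)}$. Let $Z_0=Z\cup\{0\}$. The variables are
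$$\theta\in\R^k,\qquad u_\mu\ (\mu\in\mathcal M),\qquad z,\qquad w_l\ (l\in Z_0),\qquad t,\qquad t_l\ (l\in Z_0).$$
Only $u_0$ and $z$ are required to be integers. The polyhedron $K$ is given by $\theta\in\Theta$, by the nonnegativity of all $u_\mu,z,t,t_l$, by $u_0\le1$, and by
\begin{align}
&w_0\ge-u_0, && w_0\ge-\sum_{\mu\in\mathcal M}g_\mu u_\mu,\label{w0}\\
&w_l\ge u_{e_l}-z, && w_l\ge z-u_{e_l}-u_0\qquad(l\in Z).\label{wl}
\end{align}
The criteria are $\pm\theta_l$ for $1\le l\le k$, $\pm\varphi_\mu$ for $\mu\in\mathcal M\setminus\{0\}$, $\gamma_l$ for $l\in Z_0$, and $\psi$, where
$$\varphi_\mu=\frac{\theta_{\ell(\mu)}+u_\mu}{1+u_{\mu'}},\qquad \gamma_l=\frac{w_l}{1+t_l},\qquad \psi=\frac{z+\sum_{\mu\in\mathcal M}u_\mu}{1+t}.$$
All the denominators are at least $1$ on $K$.

\smallskip
\emph{Step 1: the efficient solutions.} At a feasible point with $(u,z)\ne0$, increasing $t$ lowers $\psi$ and changes no other criterion. If $(u,z)=0$, then \eqref{w0} and \eqref{wl} reduce to $w\ge0$, and replacing a positive $w_l$ by $0$ lowers $\gamma_l$ alone. So $(u,z,w)=0$ at every efficient solution.

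Conversely, let $\bar x\in X$ satisfy $(\bar u,\bar z,\bar w)=0$. Then $\varphi_\mu(\bar x)=\bar\theta_{\ell(\mu)}$ and $\gamma_l(\bar x)=\psi(\bar x)=0$. Suppose that $x\in X$ and $f(x)\le f(\bar x)$. The criteria $\pm\theta_l$ give $\theta=\bar\theta$, and $\psi$ gives $(u,z)=0$. Then $w\ge0$, and the criteria $\gamma_l$ give $w=0$. Thus $f(x)=f(\bar x)$, which proves the formula for $E$. From now on, fix $\bar x\in E$.

\smallskip
\emph{Step 2: if $\bar\theta\notin T$, then $\bar x$ is improper.} Take $\theta=\bar\theta$ and $u_\mu=\bar\theta^\mu$ for all $\mu$, so that $u_0=1$. Since $u_\mu=\bar\theta_{\ell(\mu)}u_{\mu'}$, every $\varphi_\mu$ keeps the value $\bar\theta_{\ell(\mu)}$. If $g(\bar\theta)>0$, put $i=0$ and $z=0$. Otherwise, choose $i\in Z$ with $\bar\theta_i\notin\Z$ and put $z=\lceil\bar\theta_i\rceil$. Give each $w_l$ the least value allowed by \eqref{w0} and \eqref{wl}. In the two cases we get, respectively,
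$$w_i=\max\{-1,-g(\bar\theta)\}<0,\qquad w_i=\max\{\bar\theta_i-z,\ z-\bar\theta_i-1\}<0 .$$
Finally, put $t_i=0$, and give $t$ and the other $t_l$ a common value $\tau>0$. The resulting points $x^\tau\in X$ satisfy $G(\bar x,x^\tau)\ge-w_i>0$, while $L(\bar x,x^\tau)\to0$ as $\tau\to\infty$. So~\eqref{GL} fails for every $M$.

\smallskip
\emph{Step 3: an estimate that does not use integrality.} Let $x\in K$ and $s=L(\bar x,x)$. The criteria $\theta_l$ and $\varphi_\mu$ occur with both signs, so
\begin{equation}\label{pin}
|\theta_l-\bar\theta_l|\le s,\qquad|\varphi_\mu(x)-\bar\theta_{\ell(\mu)}|\le s .
\end{equation}
The gains in these criteria are thus at most $s$, and there is no gain in $\psi$. Hence
\begin{equation}\label{Gw}
G(\bar x,x)\le\max\Big\{s,\ \max_{l\in Z_0}(-w_l)\Big\}.
\end{equation}
The first inequality in~\eqref{w0} and the sum of the two inequalities in~\eqref{wl} show that $-w_l\le1$ for all $l\in Z_0$. Therefore $G(\bar x,x)\le s/s_0$ whenever $0<s_0\le1$ and $s\ge s_0$. To prove that $\bar x$ is proper, it is thus enough to show that $-w_l\le O(s)$ for $x\in X$ and small $s$. Here and below, the implied constants do not depend on $x$.

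Suppose that $s\le1$. With $\ell=\ell(\mu)$, the definition of $\varphi_\mu$ gives
$$u_\mu-\bar\theta_\ell u_{\mu'}=\big(\varphi_\mu(x)-\bar\theta_\ell\big)(1+u_{\mu'})-(\theta_\ell-\bar\theta_\ell).$$
By~\eqref{pin}, the absolute value of this expression is at most $(2+u_{\mu'})s$. Since $0\le u_0\le1$, induction on $|\mu|$ yields
\begin{equation}\label{mono}
u_\mu=u_0\bar\theta^\mu+O(s)\qquad(\mu\in\mathcal M).
\end{equation}

\smallskip
\emph{Step 4: if $\bar\theta\in T$, then $\bar x$ is proper.} Let $x\in X$ and $s\le1$. By \eqref{w0} and \eqref{mono},
\begin{equation}\label{w0est}
-w_0\le u_0\,g(\bar\theta)+O(s),
\end{equation}
and the first term on the right is nonpositive. For $l\in Z$, the number $\zeta=z-u_0\bar\theta_l$ is an integer. So either $\zeta\le0$ or $\zeta\ge1\ge u_0$. By \eqref{wl} and \eqref{mono},
$$-w_l\le\min\{\zeta,\ u_0-\zeta\}+O(s),$$
and again the first term on the right is nonpositive. By Step~3, $\bar x\in E^{Ge}$.
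\end{proof}

\begin{example}
Take $\Theta=[1,\infty)^3$, $Z=\{1,2,3\}$ and $g=(\theta_1^p+\theta_2^p-\theta_3^p)^2$. For every exponent $p$, the set $E$ is a translated orthant of dimension $8$. For $p=2$, an efficient solution is proper exactly when $\theta$ is a Pythagorean triple. For $p\ge3$, the assertion that the problem is pathological is Fermat's last theorem for the exponent~$p$.
\end{example}

\begin{corollary}\label{C1}
For every recursively enumerable set $H\subset\N$ there is a family of problems $\mathrm{(VP)}_N$, $N\in\N$, with two integer variables, one of them binary, such that:
\begin{itemize}
\item[\rm(a)] the criteria and the matrix $C$ do not depend on $N$, and $d$ is an affine function of $N$;
\item[\rm(b)] $E$ is an explicitly given translated orthant, and it contains improperly efficient solutions;
\item[\rm(c)] $E^{Ge}\ne\emptyset$ if and only if $N\in H$.
\end{itemize}
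Consequently, for every $r\ge2$, no algorithm decides whether {\rm (VP)} is pathological, and no algorithm decides whether it has both proper and improper efficient solutions.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{T2} with $\Theta=\R^9_+\times\{N\}$, $Z=\{1,\dots,9\}$ and $g=\Phi^2$, where $\Phi$ comes from Lemma~\ref{Lnine}. For the last assertion, take an undecidable $H$. If $r>2$, add $r-2$ integer variables fixed at zero.
\end{proof}

\begin{remark}
The sufficient condition for pathology in~\cite[Theorem~2]{HY} involves only the criteria and $0^+K$. These are the same for all $\mathrm{(VP)}_N$. Corollary~\ref{C1} shows that bringing in the remaining data cannot lead to a complete set of conditions either. For an undecidable $H$, the set $\N\setminus H$ is not recursively enumerable. So every effective list of checkable sufficient conditions for pathology, even an infinite list, misses infinitely many pathological members of this one family.
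\end{remark}

The necessary conditions in~\cite[Theorem~3]{HY} concern the weaker anomaly $E\ne E^{Ge}$. A variant of our construction shows that it is undecidable as well, although here we need five integer variables.

\begin{proposition}\label{P1}
For every $r\ge5$, no algorithm decides whether $E=E^{Ge}$, even for problems known to satisfy $E^{Ge}\neq\emptyset$.
\end{proposition}

\begin{proof}
Let $\Phi$ represent an undecidable set $H$ as in Lemma~\ref{Lnine}. Use the construction of Theorem~\ref{T2} with $\Theta=\R^9_+\times\{N\}$, $Z=\emptyset$ and $g=1-\Phi^2$. Let $u_0$ and $z$ be continuous, and add five integer variables subject to
$$z_l=\theta_l+u_{e_{l+5}}\quad(1\le l\le4),\qquad z_5=\theta_5+u_0 .$$
Steps~1 and~3 remain valid. So $E$ consists of the feasible points with $(u,z,w)=0$, and the vectors $\theta$ that occur are those of $\Theta$ with $\theta_1,\dots,\theta_5\in\Z$. Fix $\bar x\in E$.

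If $\bar\theta\in\Z^{10}$ and $\Phi(\bar\theta)=0$, then $g(\bar\theta)=1$ and the points $x^\tau$ of Step~2 are feasible. So $\bar x$ is improper. If $\bar\theta\in\Z^{10}$ and $\Phi(\bar\theta)\ne0$, then $g(\bar\theta)\le0$, and $\bar x$ is proper by~\eqref{w0est}.

Suppose finally that $\bar\theta_{l+5}\notin\Z$ for some $1\le l\le4$. Let $x\in X$ have a small loss $s$. By~\eqref{pin}, $u_0=z_5-\theta_5$ is within $s$ of an integer, so $u_0\le s$ or $u_0\ge1-s$. In the second case, \eqref{pin} and \eqref{mono} show that the integer $z_l-\bar\theta_l$ equals $\bar\theta_{l+5}+O(s)$. This is impossible for small $s$. Hence $-w_0\le u_0\le s$, and $\bar x$ is proper.

Thus $E^{Ge}\ne\emptyset$ for every $N$, and $E\ne E^{Ge}$ if and only if $N\in H$. For $r>5$, add integer variables fixed at zero.
\end{proof}

\section{Problems with Any Number of Integer Variables}\label{S5}

One might expect further integer variables to produce still more complicated sets $E^{Ge}$. The next theorem rules this out. It shows that the integrality constraints can be replaced, at each properly efficient solution, by a number of split disjunctions that depends only on $m$ and $r$.

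\begin{theorem}\label{T3}
A point $\bar x\in X$ belongs to $E^{Ge}$ if and only if there are $mB_r$ admissible splits $S_1,\dots,S_{mB_r}$ such that $\bar x$ is properly efficient on $D=K\setminus\bigcup_lS_l$.
\end{theorem}

The proof uses several known ideas. The estimate in Step~1 is a form of the asymptotic necessary condition for proper efficiency discussed in~\cite{KMPT}. Step~2 resembles facial reduction~\cite{BW}. Step~3 approximates a half-line by lattice points, as in the theory of lattice-free convex sets~\cite{BCCZ}. The comparison of denominators in Step~5 follows Choo~\cite{Choo}.

\begin{proof}
Since $X\subset D$, the condition is sufficient. To prove necessity, let $\bar x\in E^{Ge}$. Put $y=f(\bar x)$ and $h_j=a_j-y_jb_j$. These vectors need not be rational. We have
\begin{equation}\label{lin}
f_j(x)-y_j=\frac{h_j^T(x-\bar x)}{q_j(x)}\qquad(x\in K,\ j\in I).
\end{equation}

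\smallskip
\emph{Step 1: only small losses matter.} The polyhedron $K$ is the sum of a polytope and a cone generated by finitely many integer vectors $v^l$. Write $x\in K$ accordingly as $x=x^0+\sum_l\lambda_lv^l$ with $\lambda_l\ge0$. Then $x'=\bar x+\sum_l\lfloor\lambda_l\rfloor v^l$ lies in $X$, and $\|x-x'\|$ is bounded independently of $x$. By~\eqref{lin},
$$f_j(x')-y_j=\frac{q_j(x)}{q_j(x')}\big(f_j(x)-y_j\big)+\frac{h_j^T(x'-x)}{q_j(x')}.$$
By~\eqref{q1}, the last term is bounded, and $q_j(x)/q_j(x')$ lies between two positive constants. So, for some $c>0$, we have $G(\bar x,x)\le c(1+G(\bar x,x'))$ and $L(\bar x,x')\le c(1+L(\bar x,x))$. Applying~\eqref{GL} to $x'$, we find $M_1$ such that
\begin{equation}\label{large}
G(\bar x,x)\le M_1\big(1+L(\bar x,x)\big)\qquad(x\in K).
\end{equation}
For any $s_0>0$, this gives~\eqref{GL} on the part of $K$ where $L(\bar x,x)\ge s_0$.

It is therefore enough to find, for each $i\in I$, positive constants $s_0,M'$ and a set $D_i$, obtained by removing $B_r$ admissible splits from $K$, such that
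\begin{equation}\label{goal}
y_i-f_i(x)\le M'L(\bar x,x)\qquad\text{whenever } x\in D_i\text{ and }L(\bar x,x)\le s_0 .
\end{equation}
Then $D=\bigcap_iD_i$ has the required property. Fix $i\in I$.

\smallskip
\emph{Step 2: discarding criteria.} Consider the sets $J\subset I$ with $i\in J$ for which there is $M>0$ such that
\begin{equation}\label{star}
y_i-f_i(x)\le M\max_{j\in J}\big(f_j(x)-y_j\big)_+\qquad(x\in X).
\end{equation}
The set $I$ is one of them. Let $J$ be a minimal one, and put
$$R=\{v\in0^+K:\ h_j^Tv\le0\ \text{ for all } j\in J\}.$$
We claim that if $v\in R$ and $b_i^Tv=0$, then $b_j^Tv=0$ for all $j\in J$.

Let $J'=\{j\in J:b_j^Tv=0\}$, so that $i\in J'$. The vector $v$ belongs to the rational polyhedral cone
$$R'=\{v'\in0^+K:\ b_j^Tv'=0\text{ and }a_j^Tv'\le0\ \text{ for all } j\in J'\},$$
in which rational vectors are dense. Given $\varepsilon>0$, we can therefore find an integer vector $v'\in R'$ with $b_j^Tv'>0$ and $h_j^Tv'<\varepsilon\, b_j^Tv'$ for all $j\in J\setminus J'$. Let $x\in X$ and $\tau\in\N$. Then $x+\tau v'\in X$, and $f_j(x+\tau v')\le f_j(x)$ for $j\in J'$. For $j\in J\setminus J'$ and large $\tau$, formula~\eqref{lin} gives $f_j(x+\tau v')-y_j<\varepsilon$. Applying~\eqref{star} to $x+\tau v'$, we obtain
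$$y_i-f_i(x)\le M\max\Big\{\varepsilon,\ \max_{j\in J'}\big(f_j(x)-y_j\big)_+\Big\}.$$
As $\varepsilon$ is arbitrary, \eqref{star} holds with $J'$ in place of $J$. Minimality gives $J'=J$, as claimed.

Applying the claim to the finitely many generators of $R$, we find $c_1>0$ with $b_j^Tv\le c_1b_i^Tv$ for all $v\in R$ and $j\in J$. Now let $x\in K$, $s=L(\bar x,x)$ and $Q=\max_{j\in J}q_j(x)$. We have $C(x-\bar x)\le d-C\bar x$ and $h_j^T(x-\bar x)\le sQ$ for $j\in J$. By Lemma~\ref{Lhof}, some $v\in R$ satisfies $\|x-\bar x-v\|=O(1+sQ)$. Hence $q_j(x)=b_j^Tv+O(1+sQ)$ for every $j\in J$. It follows that
$$Q\le c_2\big(q_i(x)+1+sQ\big)$$
with $c_2>0$ independent of $x$. Putting $s_0=1/(2c_2)$ and using~\eqref{q1}, we conclude that
\begin{equation}\label{den}
q_j(x)\le4c_2\,q_i(x)\qquad(j\in J,\ x\in K,\ L(\bar x,x)\le s_0).
\end{equation}

\smallskip
\emph{Step 3: approximation by feasible points.} The polyhedron
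$$P=\{x\in K:\ h_j^T(x-\bar x)\le0\ \text{ for all } j\in J\}$$
contains $\bar x$ and has recession cone $R$. Countably many proper subspaces of the linear span of $R$ cannot cover $R$. So there is $v\in R$ such that every rational linear form vanishing at $v$ vanishes on $R$. The smallest rational subspace $V$ containing $v$ then contains $R$. We claim that
\begin{equation}\label{zero}
h_i^T(x-\bar x)=0\qquad\text{for all }x\in P\cap(\Lambda+V).
\end{equation}

Take such a point $x$. By Lemma~\ref{Lkro}, there are $\tau_\nu\to+\infty$ and $\eta^\nu\in V$ with $\eta^\nu\to0$ and $x^\nu:=x+\tau_\nu v+\eta^\nu\in\Lambda$. If $\chi$ is a rational linear form with $\chi(v)\le0$, then either $\chi(v)<0$ or $\chi$ vanishes on $V$. In both cases, $\chi(x^\nu)\le\chi(x)$ for large $\nu$. Applied to the rows of $C$, this shows that $x^\nu\in X$ for large $\nu$.

Let $j\in J$. If $b_j^Tv=0$, then $q_j(x^\nu)=q_j(x)$ and $a_j^Tv=h_j^Tv\le0$. The same observation then gives $f_j(x^\nu)\le f_j(x)\le y_j$ for large $\nu$. If $b_j^Tv>0$, then $q_j(x^\nu)/\tau_\nu\to b_j^Tv$ and $h_j^T(x^\nu-\bar x)\le h_j^T\eta^\nu\to0$. So the right-hand side of~\eqref{star} at $x^\nu$ is $o(1/\tau_\nu)$. On the other hand,
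$$y_i-f_i(x^\nu)\ge\frac{-h_i^T(x-\bar x)-h_i^T\eta^\nu}{q_i(x^\nu)},\qquad q_i(x^\nu)=O(\tau_\nu).$$
This contradicts~\eqref{star} if $h_i^T(x-\bar x)<0$, and~\eqref{zero} follows. Since $\bar x+R\subset P\cap(\Lambda+V)$, we also get
\begin{equation}\label{zeroR}
h_i^T\xi=0\qquad\text{for all }\xi\in R.
\end{equation}

\smallskip
\emph{Step 4: choice of the splits.} Put $V'=V+(\{0\}\times\R^{n-r})$. This is a rational subspace, and $\Lambda+V=\Z^n+V'$. Let $W$ be the matrix whose rows form a basis of the lattice $(V')^\perp\cap\Z^n$. It has $\kappa\le r$ rows, all in $\Z^r\times\{0\}$. The rows extend to a basis of $\Z^n$, so $W\Z^n=\Z^\kappa$. As $\ker W=V'$, we obtain
$$\Lambda+V=\{x:\ Wx\in\Z^\kappa\}.$$
Consider the convex set
$$U=\{Wx:\ x\in P,\ h_i^T(x-\bar x)<0\}.$$
It is bounded, because $W$ vanishes on the recession cone $R$ of $P$. By~\eqref{zero}, it has no integer point. Lemma~\ref{Lsplit} covers $U$ by $B_\kappa\le B_r$ splits, whose preimages under $W$ are admissible splits. Let $D_i$ be the set obtained by removing these preimages from $K$. Then
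\begin{equation}\label{zeroD}
h_i^T(x-\bar x)=0\qquad\text{for all }x\in P\cap D_i .
\end{equation}

\smallskip
\emph{Step 5: proof of~\eqref{goal}.} The set $D_i$ is a finite union of nonempty polyhedra contained in $K$. Let $F=\{x:C'x\le d'\}$ be one of them, and define the cone
$$\widehat F=\{(\xi,\tau):\ \tau\ge0,\ C'\xi\le\tau(d'-C'\bar x)\}.$$
Suppose that $(\xi,\tau)\in\widehat F$ and $h_j^T\xi\le0$ for all $j\in J$. If $\tau>0$, then $\bar x+\xi/\tau\in P\cap D_i$. If $\tau=0$, then $\xi\in0^+F\subset0^+K$, so $\xi\in R$. In both cases $h_i^T\xi=0$, by \eqref{zeroD} and \eqref{zeroR}. The Farkas lemma thus provides $\lambda_j\ge0$, $j\in J$, such that $h_i^T\xi+\sum_{j\in J}\lambda_jh_j^T\xi\ge0$ on $\widehat F$.

Let $x\in F$ and $s=L(\bar x,x)\le s_0$. Taking $(\xi,\tau)=(x-\bar x,1)$ and using \eqref{lin} and \eqref{den}, we get
$$y_i-f_i(x)\le\sum_{j\in J}\lambda_j\frac{q_j(x)}{q_i(x)}\big(f_j(x)-y_j\big)\le4c_2\Big(\sum_{j\in J}\lambda_j\Big)s .$$
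There are finitely many polyhedra $F$, so~\eqref{goal} holds.
\end{proof}

\begin{definition}
A set is \emph{polynomially representable} if it is the image, under a rational linear map, of a set $A\cap(\Z^{n_1}\times\R^{n_2})$, where $A$ is $\Q$-semialgebraic and $n_1,n_2\ge0$ are arbitrary.
\end{definition}

\begin{theorem}\label{T4}
\leavevmode
\begin{itemize}
\item[\rm(a)] For every problem {\rm (VP)}, the set $E^{Ge}$ is polynomially representable, and a representation can be computed from the data.
\item[\rm(b)] Every polynomially representable set is a rational linear image of the set $E^{Ge}$ of a problem with two integer variables, one of them binary. This problem can be computed from the representation.
\item[\rm(c)] For every $r\ge2$, the question whether $E^{Ge}\ne\emptyset$ is many-one equivalent to the halting problem.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Regard the coefficients $(\pi,\pi_0)$ of $mB_r$ admissible splits as real variables. The statement that $\bar x\in K$ and that~\eqref{GL} holds for some $M>0$ on $K\setminus\bigcup_lS_l$ is a first-order formula in $\bar x$ and these coefficients. It defines a computable $\Q$-semialgebraic set. By Theorem~\ref{T3}, we obtain $E^{Ge}$ by requiring the coefficients and $\bar x_1,\dots,\bar x_r$ to be integers, and then projecting to $\bar x$.

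(b) The set $A$ is a finite union of sets, each given by finitely many conditions $\Psi=0$ or $\Psi>0$ with polynomials $\Psi$. Replace each condition $\Psi>0$ by $\Psi\eta^2-1=0$ with a new real variable $\eta$. Using sums of squares for intersections and products for unions, we write $A$ as a projection of the zero set of one polynomial. Next, substitute for each variable a difference of two nonnegative variables, both required to be integers if the original variable is. Let $g$ be the square of the resulting polynomial, and apply Theorem~\ref{T2} with $\Theta$ the nonnegative orthant.

(c) By~(a), we can run through all values of the integer variables in a representation of $E^{Ge}$, and test each remaining semialgebraic system for solvability. This procedure halts exactly when $E^{Ge}\ne\emptyset$. The reverse reduction is Corollary~\ref{C1}.
\end{proof}

By (a) and (b), the properly efficient solution set of a problem with any number of integer variables is a rational linear image of that of a problem with two. The next example shows that Theorems~\ref{T3} and~\ref{T4}(a) become false if proper efficiency is replaced by efficiency.

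\begin{example}
Let $n=3$, $r=2$, $K=\R^3_+$, and
$$f(x)=\Big(x_3,\ -x_3,\ \frac{x_2+x_3}{1+x_1},\ -\frac{x_2+x_3}{1+x_1},\ -x_1\Big).$$
The points of $K$ that dominate $\bar x=(0,0,\theta)$ are $(\tau,\theta\tau,\theta)$ with $\tau>0$. So $\bar x\in E$ if and only if $\theta$ is irrational. For irrational $\theta$ and large $\tau$, these points lie outside any given finite family of admissible splits. Hence no such family certifies the efficiency of $\bar x$. Moreover, the intersection of $E$ with the third axis is the set of positive irrationals, which by Baire's theorem is not a countable union of compact sets. Every polynomially representable set is such a union. Therefore $E$ is not polynomially representable.
\end{example}

\section{Conclusions}\label{S6}

For linear fractional vector optimization problems with rational data and denominators positive on the constraint polyhedron, pathology can be recognized by an algorithm when at most one variable is required to be an integer. With two integer variables, one of them binary, the existence of a properly efficient solution is equivalent to the halting problem. From that point on, the rational linear images of the properly efficient solution sets are exactly the polynomially representable sets.

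\smallskip
Two natural thresholds are not determined by our results.

\smallskip
\textbf{Question 1:} \textit{The property $E=E^{Ge}$ is decidable for $r\le1$ and undecidable for $r\ge5$. What happens for $r=2,3,4$?}

\smallskip
\textbf{Question 2:} \textit{Corollary~\ref{C1} uses a fixed but large number of criteria. What is the least number of criteria for which pathology is undecidable?}

\end{document}
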